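# Optimal Meta-Optimization with and without Pseudo-Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In meta-optimization, a player solves $N$ optimization problems of $T$ steps each and competes with the best optimizer in hindsight. Chen and Hazan proved meta-regret $\tilde O(\sqrt{NT})$ for convex quadratics and $\tilde O((NT)^{3/4})$ for smooth convex losses. Their benchmark optimizers run on pseudo-gradients, which are built from the player's own trajectory.

We improve both the rate and the benchmark. Against their class we obtain meta-regret $O(\sqrt{dNT})$ for all smooth convex losses in dimension $d$, which is optimal in $d$, $N$ and $T$. We then compete with optimizers that run on their true gradients. For quadratics, a polynomial-time kernel method has dimension-free meta-regret $O(\sqrt{NT})$ against learning rates, momenta and a Frobenius ball of full preconditioners. For smooth convex losses, $p$ hyperparameters and $O(q)$ gradient evaluations per step, the optimal rate is $\tilde\Theta(\sqrt{NT}+(NT)^{1-1/p}q^{-1/p})$. In particular, nine evaluations per step suffice to learn the learning rate and momentum jointly with meta-regret $\tilde O(\sqrt{NT})$.

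## 1. Introduction.

Anyone who solves many related optimization problems would like to do as well as if the optimizer had been tuned in advance. The cost of a gradient method is not convex in its learning rate, momentum or preconditioner, so local search over these parameters need not achieve this.

Chen and Hazan [2023] posed the task as an online game, called **meta-optimization**, and obtained global guarantees from nonstochastic control. Their results leave two gaps. Outside the quadratic case the rate is $(NT)^{3/4}$. And even for quadratics, the benchmark optimizers do not see their own gradients, so the player is not compared with what tuned gradient descent would actually have done. This paper addresses both gaps.

### 1.1 The setting.

There are $N$ episodes of $T$ steps. We number all $n=NT$ steps consecutively and call the first step of each episode *initial*. At step $t$ the player chooses $x_t\in\mathbb R^d$, receives $f_t$, and pays $f_t(x_t)$. At an initial step it must choose a prescribed point $\bar x_t$. The losses and prescribed points are fixed in advance.

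**Assumption 1.** Every $f_t$ is convex with $\beta$-Lipschitz gradient, $\|\nabla f_t(0)\|\le b$, and $\|\bar x_t\|\le R$.

This assumption is in force throughout. For a class $\Pi$ of optimizers with iterates $x_t^\pi$, define
$$\mathrm{MetaRegret}(\Pi)=\sum_{t=1}^n f_t(x_t)-\inf_{\pi\in\Pi}\sum_{t=1}^n f_t(x_t^\pi).$$
We write $y_+=\max\{y,0\}$. Matrix norms are operator norms unless marked otherwise.

### 1.2 Our contributions.

We prove three upper bounds, each with an accompanying lower bound.

> **Theorem A (Informal).** For smooth convex losses, an efficient deterministic algorithm has meta-regret $O(\sqrt{dNT})$ against the class of Chen and Hazan. This is optimal in $d$, $N$ and $T$.
>
> **Theorem B (Informal).** For convex quadratics, a polynomial-time algorithm has meta-regret $O(\sqrt{NT})$ against true-gradient methods with any stable learning rate and momentum, and any preconditioner within a small, dimension-free Frobenius distance of that learning rate. If noisy sparse parities are hard, the distance cannot be raised to $d^{\varepsilon}$ for any $\varepsilon>0$.
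>
> **Theorem C (Informal).** For smooth convex losses and any stable $p$-parameter family of true-gradient methods, $O(q)$ gradient evaluations per step give meta-regret
> $$\tilde O\big(\sqrt{NT}+(NT)^{1-1/p}q^{-1/p}\big).$$
> For every $p$, there is a family for which this is optimal up to logarithms.

#### 1.2.1 Prediction in place of control.

The player may move to any point, whatever it played before. We therefore do not steer a dynamical system. We use the system only to describe the benchmark's iterates, and we predict those.

With pseudo-gradients the iterates are affine in the parameters, and Theorem A follows quickly. With true gradients of quadratics they are polynomials of unbounded degree. We lift them to a Hilbert space in which they have bounded norm and computable inner products. With general smooth losses we use only that they are Lipschitz in the parameters, and we sample differences between nearby optimizers at all scales.

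#### 1.2.2 Guarantees for different optimization settings.

The upper bounds hold for every loss sequence, so they cover deterministic, stochastic and adversarial problems. For example, suppose the losses of episode $i$ are sampled from a distribution $\mathcal D_i$. By Theorem C, the player's expected average loss is within $\tilde O(1/\sqrt{NT})$ of that of stochastic gradient descent with weight decay and the best learning rate and momentum in a stable range.

### 1.3 Related work.

**Meta-optimization.** The closest work is Chen and Hazan [2023], and we know of no later improvement of their two convex bounds. Chen et al. [2024] extend the method to nonconvex objectives by a reduction to the convex case.

**Nonstochastic control.** Disturbance-feedback learning is due to Agarwal et al. [2019]. The $\sqrt T$ bandit bounds of Sun et al. [2023] and Sun and Lu [2024] need strongly convex costs and time-invariant dynamics. Lin et al. [2023] remove logarithmic factors in online control by approximating gradient descent on the cost of a fixed policy. Our first algorithm can take such a step exactly, and it combines this with the constraint reduction of Cutkosky and Orabona [2018].

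For time-varying systems, Minasyan et al. [2021] show that disturbance feedback does not approximate state feedback, and that planning over state feedback is NP-hard. Their hardness result does not cover improper learners. Theorem B treats improper learners for the state-feedback classes that arise in optimization.

**Learning hyperparameters.** Gupta and Roughgarden [2017] learn a step size from sampled problems by discretization. MetaGrad [van Erven and Koolen, 2016] and the hypergradient analysis of Chu et al. [2025] match regret or convergence bounds of tuned methods. We compete with the realized cost of those methods.

**Kernels and chaining.** Improper learning with geometric-series kernels appears in Shalev-Shwartz et al. [2011]. Our Gram recursion is a relative of those for signature kernels [Király and Oberhauser, 2019; Salvi et al., 2021]. Daniely [2016] derives hardness of improper learning from random parities. Theorem C uses algorithmic chaining [Cesa-Bianchi et al., 2017], nested exponential weights [Martin et al., 2022] and multilevel sampling [Giles, 2008]. Its lower bound adapts the hidden-bump argument of Nemirovski and Yudin [1983] to convex losses and improper players.

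### 1.4 Organization.

Section 2 recalls the pseudo-gradient benchmark, and Section 3 introduces the true-gradient one. Section 4 states Theorems A and B formally, and Section 5 does so for Theorem C. The proofs are in Section 6. Appendix A lists the standard facts (F1)–(F4) that they use.

## 2. Meta-optimization and feedback control.

Fix a weight decay $\delta\in(0,\frac12]$ for the whole paper, and a base learning rate $\eta$ for this section. Let $x_t^-=x_t$ at initial steps and $x_t^-=x_{t-1}$ otherwise. The *disturbance* is $w_t=\nabla f_t(x_t^-)$, with $w_t=0$ for $t\le0$. Let $H_t$ be a matrix with
$$\nabla f_t(x_t)=w_t+H_t(x_t-x_t^-).$$
Chen and Hazan take the Hessian for quadratics. For smooth losses they take Hessian rows at mean-value points. We allow any choice that is known after step $t$. One such choice needs only two gradients.

**Lemma 1.** For all $t,x,y$ there is $0\preceq H\preceq\beta I$ with $\nabla f_t(x)-\nabla f_t(y)=H(x-y)$.

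*Proof.* Let $g=\nabla f_t(x)-\nabla f_t(y)$. Cocoercivity gives $\|g\|^2\le\beta\langle g,x-y\rangle$. Take $H=gg^\top/\langle g,x-y\rangle$, or $H=0$ if $g=0$. ∎

**The benchmark algorithm class.** Given $a_1,\dots,a_L>0$ with sum $a$, let $\mathcal M=\{(M^1,\dots,M^L):\|M^l\|\le a_l\}$. The class $\Pi_{\rm DFC}$ of Chen and Hazan [2023, §4.1 and §5.2] consists of the methods
$$x^M_{t+1}=(1-\delta)x_t^M-\eta\hat g^M_{t-1}+\sum_{l=1}^LM^lw_{t-l},\qquad \hat g_t^M=w_t+H_t(x_t^M-x_{t-1}^M),\tag{1}$$
for $M\in\mathcal M$. At an initial step $t$ the recursion restarts with $x^M_t=x^M_{t-1}=\bar x_t$ and $\hat g^M_{t-1}=0$. The vector $\hat g_t^M$ is the *pseudo-gradient*.

**Stability.** In an episode with initial step $t_0$, consider
$$y_{t+1}=(1-\delta)y_t-\eta H_{t-1}(y_{t-1}-y_{t-2})+u_t,\tag{2}$$
where the middle term is absent for $t\le t_0+1$. We say that the system has *gain* $\Lambda$ if every solution satisfies $\|y_t\|\le\Lambda(\|y_{t_0}\|+\max_{s<t}\|u_s\|)$.

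Chen and Hazan assume that products of $k$ consecutive transition matrices have norm at most $\kappa^2(1-\gamma)^k$. Summing a geometric series then gives gain $\sqrt2\kappa^2/\gamma$. For ordinary learning rates no such assumption is needed.

**Lemma 2.** If $\eta\|H_t\|\le\frac14$ for all $t$, then the system has gain $2/\delta$.

*Proof.* Put $e_s=y_{s+1}-(1-\delta)y_s$. Let $\bar e$ and $\bar u$ be the largest norms of $e_s$ and $u_s$ over $t_0\le s<t$. Then $\|y_s\|\le\max\{\|y_{t_0}\|,\bar e/\delta\}$ for $s\le t$, so $\|y_{s+1}-y_s\|\le\delta\|y_{t_0}\|+2\bar e$ for $s<t$. By (2), $\bar e\le\bar u+\frac14(\delta\|y_{t_0}\|+2\bar e)$. Hence $\bar e\le2\bar u+\delta\|y_{t_0}\|/2$ and $\|y_t\|\le\|y_{t_0}\|+2\bar u/\delta$. ∎

## 3. The dynamics of true-gradient methods.

A *method* $\pi=(P,\mu,\nu)$ has a preconditioner $P$, a momentum $\mu$ and a lookahead $\nu$. Its state $z_t^\pi=(x_t^\pi,v_t^\pi)$ is $(\bar x_t,0)$ at initial steps, and otherwise follows
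$$v^\pi_{t+1}=\mu v^\pi_t-P\nabla f_t(x^\pi_t+\nu v^\pi_t),\qquad x^\pi_{t+1}=(1-\delta)x^\pi_t+v^\pi_{t+1}.\tag{3}$$
This covers gradient descent ($\mu=\nu=0$), the heavy ball ($\nu=0$) and Nesterov momentum ($\nu=\mu$), all with weight decay. Nothing in (3) depends on the player.

Let $S=[I\ \ 0]$, $V=[0\ \ I]$, $B=[I\ \ I]^\top$, and
$$A^\pi(H)=(1-\delta)S^\top S+B\big(\mu V-PH(S+\nu V)\big).$$
This is the transition matrix of (3) on the loss $\frac12x^\top Hx$.

**Definition 1.** For $\kappa\ge1$ and $\gamma\in(0,1)$, a method is *$(\kappa,\gamma)$-stable* if $\|P\|\le1/\beta$, $\mu,\nu\in[0,1]$, and $\|A^\pi(H_k)\cdots A^\pi(H_1)\|\le\kappa(1-\gamma)^k$ for all $k$ and all $0\preceq H_j\preceq\beta I$.

### 3.1 Examples of stable methods.

**Lemma 3.** (i) For $0\le\eta\le1/\beta$, the method $(\eta I,0,0)$ is $(3,\delta)$-stable.

(ii) Let $P$ be a nonnegative multiple of a positive definite matrix with condition number $\chi$. If $0\le\mu<1-\delta$, $\nu\in[0,1]$ and $\beta\|P\|\le(1-\delta-\mu)^2/3$, then $(P,\mu,\nu)$ is $\big(2\sqrt\chi/(1-\delta-\mu),\,\delta\big)$-stable.

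*Proof.* (i) One step satisfies $\|x'\|\le(1-\delta)\|x\|$ and $\|v'\|\le\|x\|\le2(1-\delta)\|x\|$.

(ii) By continuity we may assume $P\succ0$. Put $\bar\mu=\mu/(1-\delta)$ and $\epsilon=1-\bar\mu$. Multiply both $x$ and $v$ by $P^{-1/2}$. In these coordinates, $A^\pi(H)/(1-\delta)$ acts by
$$v'=\bar\mu v-g,\qquad x'=x+v',\qquad g=\tilde H(x+\nu v),\qquad0\preceq\tilde H\preceq\tfrac{\epsilon^2}3I.$$
In particular, $\langle g,x+\nu v\rangle\ge3\|g\|^2/\epsilon^2$.

We use the usual auxiliary iterate $y=\epsilon x+\bar\mu v$. It satisfies $y'=y-g$, and $y=\epsilon(x+\nu v)+cv$ with $|c|\le1$. Therefore
$$\|y'\|^2+\|v'\|^2-\|y\|^2-\|v\|^2\le\big(2-\tfrac6\epsilon\big)\|g\|^2+4\|g\|\|v\|-\epsilon\|v\|^2\le0.$$
The map $(x,v)\mapsto(y,v)$ has condition number at most $2/\epsilon$, and the change of coordinates has condition number $\sqrt\chi$. ∎

### 3.2 Boundedness and sensitivity.

Set
$$D=2\kappa R+\frac{4\kappa b}{\gamma\beta},\qquad G=2\beta D+b,\qquad{\rm dist}(\pi,\pi')=\beta\|P-P'\|+|\mu-\mu'|+|\nu-\nu'|.$$
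The losses are $G$-Lipschitz on the ball of radius $2D$. A *run* of a method is a trajectory of (3) that starts at a reset, or from the zero state at any other step, and obeys all later resets.

**Lemma 4.** Let $z,z'$ be runs of $(\kappa,\gamma)$-stable methods $\pi,\pi'$. Then $\|z_t\|\le D/2$, and for $t\ge s$,
$$\|z_t-z'_t\|\le\kappa(1-\gamma)^{t-s}\|z_s-z_s'\|+\frac{2\kappa G}{\gamma\beta}\,{\rm dist}(\pi,\pi').$$

*Proof.* Between resets, Lemma 1 gives $z_{t+1}=A^\pi(H)z_t-BP\nabla f_t(0)$ for some $0\preceq H\preceq\beta I$. Unrolling, $\|z_t\|\le\kappa R+\sqrt2\kappa b/(\gamma\beta)\le D/2$.

Lemma 1 also gives $z_{t+1}-z'_{t+1}=A^\pi(H')(z_t-z_t')+e_t$, where $e_t$ is the difference between a step of $\pi$ and a step of $\pi'$ from $z_t'$. We have
$$\|e_t\|\le\sqrt2\big(D|\mu-\mu'|+D|\nu-\nu'|+G\|P-P'\|\big)\le(2G/\beta)\,{\rm dist}(\pi,\pi').$$
Unroll again, noting that a reset makes the difference zero. ∎

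## 4. Algorithms and main theorem statements.

### 4.1 The pseudo-gradient benchmark.

By (1), $x_t^M=x_t^0+X_tM$ for a linear map $X_t$. Both $x_t^0$ and $X_t$ are known before step $t$ is played, and (1) updates them in time ${\rm poly}(d,L)$. Adjoints and projections in $M$ refer to the norm $\|M\|_a^2=\sum_l\|M^l\|_F^2/a_l$.

> **Algorithm 1.** Input: a radius $D_0\ge R$. Set $G_0=\beta D_0+b$ and $M_1=0$. At step $t$:
> 1. Let $\tilde x_t=x_t^0+X_tM_t$. Play its projection $x_t$ onto the ball of radius $D_0$.
> 2. Compute $g_t=\nabla f_t(x_t)$, $w_t$ and $H_t$.
> 3. Let $\tilde g_t=g_t+\|g_t\|\,\tilde x_t/\|\tilde x_t\|$ if $\|\tilde x_t\|>D_0$, and $\tilde g_t=g_t$ otherwise.
> 4. Set $M_{t+1}={\rm Proj}_{\mathcal M}\big(M_t-\frac{\sqrt{d/n}}{2\Lambda G_0^2}X_t^*\tilde g_t\big)$.

**Theorem 1.** Suppose the system has gain $\Lambda$. For every $M\in\mathcal M$ whose iterates have norm at most $D_0$, Algorithm 1 satisfies
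$$\sum_tf_t(x_t)-\sum_tf_t(x_t^M)\le2\Lambda aG_0^2\sqrt{dNT}.$$
If $\Lambda(\eta+a)\beta\le\frac12$ and $D_0\ge2\Lambda(R+(\eta+a)b)$, then every $M\in\mathcal M$ qualifies, and the bound holds for $\mathrm{MetaRegret}(\Pi_{\rm DFC})$.

Chen and Hazan take $a_l=\kappa^3(1-\gamma)^l$ and $\eta\le1$. Their proofs rescale the losses so that $\beta\le\gamma(1-\gamma)^2/(10^3\kappa^5L^2)$, which implies our condition on $\beta$. So Theorem 1 applies in their setting. For quadratics it improves their $\tilde O(d^{3/2}\sqrt{NT})$ to $O(\sqrt{dNT})$. For smooth losses it lowers the exponent from $3/4$ to $1/2$ and drops their assumption that the losses are bounded.

Algorithm 1 reads $H_t$, as their quadratic algorithm does and their bandit algorithm does not. The protocol permits this, since it reveals $f_t$. Their mean-value choice of $H_t$ requires second derivatives, while the choice in Lemma 1 requires none.

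**Theorem 2.** Let $T\ge3$ and $NT\ge5d$. For every player there are linear losses, with $H_t=0$, on which $\mathbb E[\mathrm{MetaRegret}(\Pi_{\rm DFC})_+]\ge a_1b^2\sqrt{dNT}/30$.

### 4.2 True gradients of quadratics.

Let $\nabla f_t(x)=H_tx+b_t$, and let $\beta_F\ge\beta$ bound every $\|H_t\|_F$. For least squares with features of norm at most one, we can take $\beta_F=\beta=1$ for any batch size and dimension.

Fix $\nu$, and a set $\Theta$ of pairs $(\eta,\mu)$ with $\eta\ge0$ for which $(\eta I,\mu,\nu)$ is $(\kappa,\gamma)$-stable. The benchmark class is
$$\Pi_F=\Big\{(\eta I+Q,\mu,\nu):\ (\eta,\mu)\in\Theta,\ Q\in\mathbb R^{d\times d},\ \|Q\|_F\le\frac{\gamma}{20\kappa\beta_F}\Big\}.$$
A fine net of this class has size exponential in $d^2$, so we discretize only the two scalars, and only coarsely. Cover the range $[0,1]^2$ of $(\beta\eta,\mu)$ by squares of side $\gamma/(29\kappa)$, and choose a *center* in $\Theta$ from each square that meets $\Theta$. There are at most $(30\kappa/\gamma)^2$ centers. For each one, Section 6.2 constructs linear maps $Z_t$ from a Hilbert space $\mathcal F$ to $\mathbb R^{2d}$, known before step $t$ is played.

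> **Algorithm 2.** Each center keeps a vector $\psi_t\in\mathcal F$, with $\psi_1=0$. At an initial step, play $\bar x_t$ and leave these vectors unchanged. At any other step:
> 1. Each center proposes $SZ_t\psi_t$. Play the average $x_t$ of the proposals under the Hedge weights.
> 2. Let $g_t=\nabla f_t(x_t)$. Charge each center the Hedge loss $\langle g_t,SZ_t\psi_t\rangle$.
> 3. Each center projects $\psi_t-\frac2{GD\sqrt n}Z_t^\top S^\top g_t$ onto the ball of radius 2 to obtain $\psi_{t+1}$.

**Theorem 3.** On convex quadratic losses, Algorithm 2 uses $(\kappa/\gamma)^2n^2\,{\rm poly}(d)$ arithmetic operations in total, and
$$\mathrm{MetaRegret}(\Pi_F)\le6GD\sqrt{NT\ln(30\kappa/\gamma)}.$$

The Frobenius ball cannot be replaced by an operator-norm ball under the following standard assumption on noisy sparse parities (see Applebaum et al. [2010] and Daniely [2016] for variants).

**Assumption 2.** A sample consists of $k$ distinct uniform indices $i_1,\dots,i_k\in[m]$ and a label $y\in\{\pm1\}$. In the *null* case the labels are independent and uniform. In the *planted* case $y=\xi_{i_1}\cdots\xi_{i_k}$ for one uniform $\xi\in\{\pm1\}^m$, and each label is flipped independently with probability $\frac14$. For every $c'>0$ there is a $k$ such that no polynomial-time algorithm distinguishes the two cases with constant advantage from $\lceil m^{c'}\rceil$ samples.

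**Theorem 4.** Fix $\varepsilon\in(0,1]$. Let $\Pi_\varepsilon$ consist of the methods $(\frac14I+Q,0,0)$ with $Q$ diagonal, $\|Q\|\le\varepsilon$ and $\|Q\|_F\le d^\varepsilon$. Consider quadratic losses with $\beta=\beta_F=2$ and $b=R=1$. Under Assumption 2, no polynomial-time player guarantees
$$\mathbb E[\mathrm{MetaRegret}(\Pi_\varepsilon)]\le F(T)\,d^CN^{1-c},$$
for any constants $C,c>0$ and any function $F$.

No other result in this paper uses Assumption 2.

## 5. Smooth convex meta-optimization with true gradients.

A general smooth loss cannot be learned from a few gradients, so we now count evaluations. An *oracle call* returns the value and gradient, at one point, of a loss whose step has already been played.

**Definition 2.** A *$p$-parameter family* is a set $\Pi=\{\pi_\theta:\theta\in[0,1]^p\}$ of $(\kappa,\gamma)$-stable methods with ${\rm dist}(\pi_\theta,\pi_{\theta'})\le\lambda\|\theta-\theta'\|_\infty$.

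By Lemma 3, gradient descent with $\eta\in[0,1/\beta]$ is a one-parameter family. For $\mu_{\max}<1-\delta$, the heavy ball and Nesterov momentum with $\mu=\theta_1\mu_{\max}$ and $\eta=\theta_2(1-\delta-\mu)^2/(3\beta)$ are two-parameter families.

### 5.1 Blocks and scales.

Cut time into blocks of $W=\lceil\gamma^{-1}\ln n\rceil$ steps. The *trial* of $\theta$ for block $i$ is the run of $\pi_\theta$ started at the beginning of block $\max\{i-1,1\}$. Let $\ell_i(\theta)$ be its cost on block $i$. By Lemma 4, $\ell_i$ is $C_1$-Lipschitz in $\|\cdot\|_\infty$ with $C_1=2\lambda\kappa G^2W/(\gamma\beta)$, and
$$\Big|\sum_i\ell_i(\theta)-\sum_tf_t(x_t^{\pi_\theta})\Big|\le nG\kappa(1-\gamma)^WD\le\kappa GD.\tag{4}$$

Fix an integer $1\le q\le n^p$ and let $K=\lceil\frac1p\log_2(nq)\rceil$. Consider the tree whose level $\mathcal T_k$, for $0\le k\le K$, consists of the centers of the $2^{pk}$ dyadic cubes of side $2^{-k}$. For $u\in\mathcal T_k$ with parent $u^-$, put
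$$\Delta_i(u)=2^{-k-1}+\frac{\ell_i(u)-\ell_i(u^-)}{C_1}\in[0,2^{-k}].$$
Two trials determine $\Delta_i(u)$.

For a distribution $\zeta$ on the leaves, $\zeta(u)$ denotes the mass below $u$. Inner products are sums over the non-root nodes. Let $r_k=1+K2^{pk}/q$ and $\tau_k=2^{-k}\sqrt{nr_k}$.

### 5.2 Algorithm and guarantees.

> **Algorithm 3.** For block $i$, perform steps 1 and 2 at the beginning of block $\max\{i-1,1\}$.
> 1. Draw a leaf $\theta_i$ from the distribution $\zeta_i$ that minimizes
> $$\Phi_i(\zeta)=\langle\zeta,\hat\Delta_{i-2}+\hat\Delta_{i-4}+\cdots\rangle+\sum_{k=1}^K\tau_k\sum_{u\in\mathcal T_k}\zeta(u)\ln\zeta(u).$$
> 2. Independently, $q$ times, draw a uniform level in $[K]$ and a uniform node of that level. Start trials for $\theta_i$, the drawn nodes and their parents.
> 3. During block $i$, play the iterates of the trial of $\theta_i$.
> 4. After block $i$, set $\hat\Delta_i(u)=\frac{K2^{pk}}q\,n_i(u)\,\Delta_i(u)$ for $u\in\mathcal T_k$, where $n_i(u)$ counts the draws of $u$ in step 2.

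At any step, at most $2q+1$ trials are being scored, at two calls each, and at most $2q+1$ are warming up, at one call each. So the algorithm makes at most $6q+3$ calls per step, all to the current loss. Section 6.3.1 shows that sampling adds $\tilde O(q)$ time per block.

**Theorem 5.** For every $p$-parameter family $\Pi$, Algorithm 3 satisfies
$$\mathbb E[\mathrm{MetaRegret}(\Pi)_+]\le\tilde O\big(\sqrt{NT}+(NT)^{1-1/p}q^{-1/p}\big).$$
Here $\tilde O$ hides powers of $\log NT$ and factors depending on $p,\lambda,\kappa,\gamma,\beta,b,R$. It hides no dependence on $d$.

With $q=1$, the exponent is $\frac12$ for one or two hyperparameters and $\frac23$ for three. By comparison, running a grid of mesh $n^{-1/2}$ in parallel would take $n^{p/2}$ calls per step.

**Theorem 6.** For every $p\ge1$ there is a $p$-parameter family $\Pi$ of diagonally preconditioned Nesterov methods, with $d=p+1$, $\beta=2$, $b=2\sqrt p$ and $R=0$, that has the following property. For all $N,q\ge1$ and $T\ge4$, every player that makes at most $qNT$ oracle calls in total suffers, on some loss sequence,
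$$\mathbb E[\mathrm{MetaRegret}(\Pi)_+]\ge c\Big(\sqrt{NT}+\frac{(NT)^{1-1/p}q^{-1/p}}{\log NT}\Big).$$
The constant $c>0$ depends only on $p$ and $\delta$.

The player in Theorem 6 may be randomized and may play anywhere in $\mathbb R^d$.

## 6. Proof of main theorems.

### 6.1 Proof of Theorem 1.

Let $\|u\|\le D_0$. We claim that $\langle g_t,x_t-u\rangle\le\langle\tilde g_t,\tilde x_t-u\rangle$. The two sides are equal if $\|\tilde x_t\|\le D_0$. Otherwise $\|\tilde x_t-x_t\|=\|\tilde x_t\|-D_0$, and
$$\langle\tilde g_t,\tilde x_t-u\rangle\ge\langle g_t,x_t-u\rangle-\|g_t\|\|\tilde x_t-x_t\|+\|g_t\|(\|\tilde x_t\|-D_0)=\langle g_t,x_t-u\rangle.$$
Taking $u=x_t^M$ and using convexity,
$$f_t(x_t)-f_t(x_t^M)\le\langle X_t^*\tilde g_t,M_t-M\rangle.$$

The player stays in the ball, so $\|w_t\|\le G_0$ and $\|\tilde g_t\|\le2G_0$. For any $M$, the sequence $X_tM$ solves (2) from zero with inputs $\sum_lM^lw_{t-l}$. Hence
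$$\|X_tM\|\le\Lambda G_0\sum_l\|M^l\|_F\le\Lambda G_0\sqrt a\,\|M\|_a,$$
and so $\|X_t^*\tilde g_t\|_a\le2\Lambda G_0^2\sqrt a$. On $\mathcal M$ we have $\|M\|_a\le\sqrt{da}$. The regret bound now follows from (F1).

Finally, $x_t^M$ solves (2) with inputs of norm at most $(\eta+a)G_0$. Under the two additional conditions,
$$\|x_t^M\|\le\Lambda\big(R+(\eta+a)b\big)+\Lambda(\eta+a)\beta D_0\le D_0.\qquad∎$$

### 6.2 Proof of Theorem 3.

We first write the benchmark as a bilinear system. Fix a center $(\eta_0,\mu_0)$, and let $\pi_0=(\eta_0I,\mu_0,\nu)$ and $\rho=\gamma/(7\kappa)$. Encode a method of $\Pi_F$ from the square of this center by
$$\theta=\rho^{-1}\big(\mu-\mu_0,\ \beta(\eta-\eta_0),\ \beta_FQ\big)\in\mathbb R^{d^2+2}.$$
Then $\|\theta\|^2\le49(2/29^2+1/20^2)\le\frac14$.

The coordinates of $\theta$ move the pair (momentum, preconditioner) in the directions $(m_j,P_j)$ given by $(\rho,0)$, $(0,\rho I/\beta)$ and $(0,\rho e_ke_l^\top/\beta_F)$ for $k,l\in[d]$. So (3) becomes
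$$z^\theta_{t+1}=A_tz_t^\theta+c_t+\sum_j\theta_j(A_{t,j}z_t^\theta+c_{t,j}),\qquad z_0^\theta=0,\tag{5}$$
where
$$A_t=A^{\pi_0}(H_t),\quad c_t=-\eta_0Bb_t,\quad A_{t,j}=B\big(m_jV-P_jH_t(S+\nu V)\big),\quad c_{t,j}=-BP_jb_t.$$
If step $t+1$ is initial, we instead take $c_t=(\bar x_{t+1},0)$ and set the other coefficients to zero.

Next we lift (5). Let $\mathcal F$ be the space $\ell^2$ indexed by finite words $\omega$ over $[d^2+2]$. Define $\phi(\theta)\in\mathcal F$ by $\phi(\theta)_{j_1\cdots j_k}=\theta_{j_1}\cdots\theta_{j_k}$, with value 1 at the empty word. Then $\|\phi(\theta)\|^2=\sum_{k\ge0}\|\theta\|^{2k}\le\frac43$.

Define matrices $Z_t,U_t$, with columns indexed by words, by $Z_0=0$ and
$$Z_{t+1}=A_tZ_t+U_t,\qquad U_t[\emptyset]=c_t,\qquad U_t[j\omega]=A_{t,j}Z_t[\omega]+c_{t,j}\mathbf 1\{\omega=\emptyset\}.\tag{6}$$
Each has finitely many nonzero columns. Since $\phi(\theta)_{j\omega}=\theta_j\phi(\theta)_\omega$, the vectors $Z_t\phi(\theta)$ satisfy (5). Thus $z_t^\theta=Z_t\phi(\theta)$ exactly.

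Lemma 5 below gives $\|Z_t\|\le D$. All proposals therefore have norm at most $2D$, and $\|g_t\|\le G$. Initial steps contribute no regret. Summing over the other steps, convexity gives
$$\sum_t\big(f_t(x_t)-f_t(Sz_t^\theta)\big)\le\sum_t\langle g_t,x_t-SZ_t\psi_t\rangle+\sum_t\langle Z_t^\top S^\top g_t,\psi_t-\phi(\theta)\rangle.$$
By (F2), the first sum is at most $4GD\sqrt{n\ln(30\kappa/\gamma)}$. By (F1), the second is at most $2GD\sqrt n$. The running time follows from Lemma 6 below. ∎

*Remark.* The proofs of Theorems 1 and 3 bound linearized regret using only norm bounds on $g_t$ and $w_t$. So Algorithm 1, with $D_0\ge2D$, can be added to Algorithm 2 as one more expert, with $G_0$ in place of $G$. Under the hypotheses of both theorems, one player then has meta-regret $O(\sqrt{dNT})$ against $\Pi_{\rm DFC}\cup\Pi_F$.

#### 6.2.1 Bounding the lifted states.

**Lemma 5.** For all $t$, $\|Z_t\|\le D$.

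*Proof.* Suppose step $t+1$ is not initial. We have $\|B\|^2=2$, and $\sum_{k,l}e_ke_l^\top Ye_le_k^\top={\rm tr}(Y)I$ for every $Y$. Therefore
$$\sum_jA_{t,j}A_{t,j}^\top=\rho^2B\Big[I+(1+\nu^2)\Big(\frac{H_t^2}{\beta^2}+\frac{\|H_t\|_F^2}{\beta_F^2}I\Big)\Big]B^\top\preceq10\rho^2I,$$
$$\sum_jc_{t,j}c_{t,j}^\top=\rho^2B\Big[\frac{b_tb_t^\top}{\beta^2}+\frac{\|b_t\|^2}{\beta_F^2}I\Big]B^\top\preceq\frac{4\rho^2b^2}{\beta^2}I.$$

For a unit vector $\psi\in\mathcal F$, define $\psi^{(j)}$ by $\psi^{(j)}_\omega=\psi_{j\omega}$. Words with different first letters are distinct, so $\sum_j\|\psi^{(j)}\|^2\le1$. By (6),
$$U_t\psi=c_t\psi_\emptyset+\sum_jc_{t,j}\psi_j+\sum_jA_{t,j}Z_t\psi^{(j)}.$$
It follows that
$$\|U_t\|\le(\sqrt2+2\rho)\frac b\beta+\sqrt{10}\,\rho\|Z_t\|\le\frac{2b}\beta+\frac\gamma{2\kappa}\|Z_t\|.$$

At initial steps $\|Z_t\|\le R$. Within an episode, unroll (6) and use the stability of $\pi_0$. By induction,
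$$\|Z_t\|\le\kappa R+\frac\kappa\gamma\Big(\frac{2b}\beta+\frac{\gamma D}{2\kappa}\Big)=D.\qquad∎$$

#### 6.2.2 Computing the kernel.

**Lemma 6.** Each center can carry out step $t$ in $t\cdot{\rm poly}(d)$ operations.

*Proof.* Let $\Gamma_{t,s}=Z_tZ_s^\top\in\mathbb R^{2d\times2d}$. The column $Z_t[\emptyset]$ is the state $z_t^0$ of $\pi_0$, which we simulate directly. By (6),
$$U_tU_s^\top=c_tc_s^\top+\sum_j\Big(A_{t,j}\Gamma_{t,s}A_{s,j}^\top+A_{t,j}z_t^0c_{s,j}^\top+c_{t,j}(A_{s,j}z_s^0)^\top+c_{t,j}c_{s,j}^\top\Big).$$
Expanding $U_tU_s^\top=(Z_{t+1}-A_tZ_t)(Z_{s+1}-A_sZ_s)^\top$ gives
$$\Gamma_{t+1,s+1}=A_t\Gamma_{t,s+1}+\Gamma_{t+1,s}A_s^\top-A_t\Gamma_{t,s}A_s^\top+U_tU_s^\top.$$
Starting from $\Gamma_{t+1,0}=0$, this computes the new row for $s=0,\dots,t$ in order. For $s=t$ it uses $\Gamma_{t,t+1}=\Gamma_{t+1,t}^\top$.

Projection onto a ball is a rescaling, so $\psi_t=\sum_{s<t}Z_s^\top\alpha_s$ for coefficients $\alpha_s\in\mathbb R^{2d}$ that we store. Then $Z_t\psi_t=\sum_s\Gamma_{t,s}\alpha_s$. The norm is maintained through
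$$\|\psi_t+Z_t^\top\alpha\|^2=\|\psi_t\|^2+2\alpha^\top Z_t\psi_t+\alpha^\top\Gamma_{t,t}\alpha.\qquad∎$$

### 6.3 Proof of Theorem 5.

The player pays $\sum_i\ell_i(\theta_i)$. Let $\chi_\theta$ be the indicator of the path from the root to a leaf $\theta$. Telescoping gives $\ell_i(\theta_i)-\ell_i(\theta)=C_1\langle\chi_{\theta_i}-\chi_\theta,\Delta_i\rangle$. By (4), and by rounding the comparator to a leaf,
$$\mathrm{MetaRegret}(\Pi)\le\kappa GD+C_1n2^{-K}+C_1\max_{\theta\in\mathcal T_K}\sum_i\langle\chi_{\theta_i}-\chi_\theta,\Delta_i\rangle.\tag{7}$$

We treat odd and even blocks separately. Each parity has at most $n$ blocks, and its part of the last sum equals
$$\sum_i\langle\chi_{\theta_i}-\zeta_i,\Delta_i\rangle+\sum_i\langle\zeta_i,\Delta_i-\hat\Delta_i\rangle+\sum_i\langle\zeta_i-\chi_\theta,\hat\Delta_i\rangle+\sum_i\langle\chi_\theta,\hat\Delta_i-\Delta_i\rangle.$$
The $\Delta_i$ are deterministic. The $\hat\Delta_i$ are mutually independent, and $\hat\Delta_i$ is independent of $\zeta_i$. Since $n_i(u)$ is binomial, for $u\in\mathcal T_k$ we have
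$$\mathbb E\hat\Delta_i(u)=\Delta_i(u),\qquad\mathbb E\hat\Delta_i(u)^2\le4^{-k}r_k=\tau_k^2/n.\tag{8}$$

We bound the expected positive part of each of the four sums, after maximizing over $\theta$.

1. The first sum is a martingale with increments in $[-1,1]$. It contributes at most $\sqrt n$.
2. The level-$k$ part of the second sum is a martingale. By Jensen's inequality and (8), its variance is at most $\tau_k^2$. The sum contributes at most $\sum_k\tau_k$.
3. By Lemma 7 below and (8), the third sum contributes at most $\sum_k(pk+\frac12)\tau_k$.
4. For $u\in\mathcal T_k$, the quantity $\sum_i(\hat\Delta_i(u)-\Delta_i(u))$ is a sum of independent centered variables, one for each draw. Its variance is at most $\tau_k^2$. Each term is at most $2^{-k}r_k=\tau_k\sqrt{r_k/n}=O(\sqrt K\tau_k)$, because $2^{pK}\le2^pnq$. Applying (F3) at each level, the fourth sum contributes $O(K^{3/2}\sum_k\tau_k)$.

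Finally,
$$\sum_k\tau_k\le\sqrt n+\sqrt{nK/q}\;K\big(1+2^{K(p/2-1)}\big)=O\big(K^{3/2}(\sqrt n+n2^{-K})\big).$$
Substitute into (7), using $2^{-K}\le(nq)^{-1/p}$ and $K,C_1=O(\log n)$. ∎

#### 6.3.1 Bounding the regret on the tree.

We first compute $\zeta_i$. Let $\hat L=\hat\Delta_{i-2}+\hat\Delta_{i-4}+\cdots$ and $\bar\tau_k=\sum_{j\ge k}\tau_j$. By the chain rule for entropy, the regularizer in $\Phi_i$ equals $\sum_k\bar\tau_k\sum_{u\in\mathcal T_k}\zeta(u)\ln(\zeta(u)/\zeta(u^-))$. Put $\Psi=\hat L$ on the leaves, and for $u\in\mathcal T_k$ with $1\le k<K$ put
$$\Psi(u)=\hat L(u)-\bar\tau_{k+1}\ln\Big(2^{-p}\sum_{u'\text{ child of }u}e^{-\Psi(u')/\bar\tau_{k+1}}\Big).$$
Minimizing from the leaves upward shows that $\zeta_i$ moves from a node of level $k$ to its child $u'$ with probability proportional to $e^{-\Psi(u')/\bar\tau_{k+1}}$. In particular, $\zeta_i$ has full support. The function $\Psi$ is zero on subtrees with no drawn node, so each update or sample takes $O(2^pK)$ operations.

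**Lemma 7.** For every leaf $\theta$, summing over the blocks of one parity,
$$\sum_i\langle\zeta_i-\chi_\theta,\hat\Delta_i\rangle\le\sum_kpk\tau_k+\sum_i\sum_k\sum_{u\in\mathcal T_k}\frac{\zeta_i(u)\hat\Delta_i(u)^2}{2\tau_k}.$$

*Proof.* Since $\zeta_i$ has full support, first-order optimality gives
$$\Phi_i(\zeta)-\Phi_i(\zeta_i)=\sum_k\tau_k\sum_{u\in\mathcal T_k}\Big(\zeta(u)\ln\frac{\zeta(u)}{\zeta_i(u)}-\zeta(u)+\zeta_i(u)\Big).$$
Add $\langle\zeta,\hat\Delta_i\rangle$ and minimize over each $\zeta(u)\ge0$ separately. This yields
$$\min\Phi_{i+2}-\min\Phi_i\ge\sum_k\sum_{u\in\mathcal T_k}\tau_k\zeta_i(u)\big(1-e^{-\hat\Delta_i(u)/\tau_k}\big).$$
Apply $1-e^{-y}\ge y-y^2/2$ for $y\ge0$, and sum over $i$. The first minimum is at least $-\sum_kpk\tau_k$, and the last is at most $\sum_i\langle\chi_\theta,\hat\Delta_i\rangle$. ∎

### 6.4 Proofs of the lower bounds.

#### 6.4.1 Proof of Theorem 2.

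There are at least $n/5$ disjoint triples of consecutive steps, each inside one episode. Assign a coordinate $j_t$ to every step so that each coordinate owns all the steps of at least $n/(10d)$ triples. Let $\bar x_t=0$ and $f_t(x)=bs_tx(j_t)$, with independent uniform signs $s_t$. For any fixed value of its random bits, the player has expected cost zero. So does the method $M=0$.

Take $M^1$ diagonal and the other blocks zero. By (1), the cost of $M$ exceeds that of the method $0$ by $b^2\sum_jM^1_{jj}Y_j$, where
$$Y_j=\sum_{k<t:\ j_k=j_t=j}c_{t,k}s_ts_k.$$
The coefficients are deterministic, and $c_{t,t-2}=1$ whenever $t$ ends a triple. Choose $M^1_{jj}=-a_1\,{\rm sign}(Y_j)$. By (F4), the expected regret is at least $\frac19a_1b^2d\sqrt{n/(10d)}\ge a_1b^2\sqrt{dn}/30$. ∎

#### 6.4.2 Proof of Theorem 4.

Suppose such a player exists. Let $d=\lceil m^{1/\varepsilon}\rceil+1$. Choose $c'$ so that $N=\lceil m^{c'}\rceil$ satisfies $d^CN^{-c}\to0$, and take $k$ from Assumption 2. Put $T=k+1$ and $r=(\varepsilon/4)^k/4$.

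We turn each sample $(i_1,\dots,i_k,y)$ into an episode. Let $i_0=d$. The episode starts at $re_{i_0}$, and its losses are
$$\tfrac12\big(x(i_j)-x(i_{j-1})\big)^2\quad(j=1,\dots,k),\qquad\text{followed by}\quad\tfrac12\big(x(i_k)-y\big)^2.$$
Let $\hat y$ be the player's coordinate $i_k$ at the last step, clipped to $[-1,1]$. Let $X\in[0,2]$ be the average of $\frac12(\hat y-y)^2$ over the episodes. Then $NX$ is at most the player's total cost. In the null case $y$ is independent of $\hat y$, so $\mathbb EX\ge\frac12$.

In the planted case, consider the method with $Q=\frac\varepsilon4{\rm diag}(\xi,0,\dots,0)$. It lies in $\Pi_\varepsilon$. Let $u_j$ be its coordinate $i_j$ after $j$ updates. The indices are distinct, so this coordinate is zero before update $j$. Hence
$$u_0=r,\qquad u_j=\tfrac14(1+\varepsilon\xi_{i_j})\,u_{j-1}.$$
The method pays $\frac12+\frac12\sum_{j=0}^ku_j^2-yu_k\le\frac12+r^2-yu_k$ in the episode. Moreover $\mathbb E[yu_k]=\frac r2(\varepsilon/4)^k=2r^2$.

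The regret guarantee therefore gives $\mathbb EX\le\frac12-r^2+o(1)$ in the planted case. Accepting with probability $X/2$ distinguishes the cases with advantage $r^2/2-o(1)$, which contradicts Assumption 2. ∎

#### 6.4.3 Proof of Theorem 6.

We hide a hint about the next loss at a point that only one method queries. Hiding it in a convex loss requires curvature, which the player could exploit by playing the minimizer. We prevent this by arranging that the method sits at the minimizer too, with only its lookahead point on the hint. Constants in this proof depend only on $p$ and $\delta$.

**The family.** Let $\eta=1/200$, $\mu=\nu=\frac14$, and $P_\theta=\eta\,{\rm diag}(1+\theta_1,\dots,1+\theta_p,1)$. By Lemma 3, these methods are $(12,\delta)$-stable. Define $D,G,W$ with $\kappa=12$ and $\gamma=\delta$. Let $\mathcal R$ be the player's worst-case value of $\mathbb E[\mathrm{MetaRegret}(\Pi)_+]$.

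**The term $\sqrt n$.** Take $f_t(x)=s_tx(1)$ with independent uniform signs. For fixed random bits, the player's expected cost is zero. Method $\theta$ pays $-\eta(1+\theta_1)Y$, where $Y=\sum_{k<t}c_{t,k}s_ts_k$ and $c_{t,t-1}=1$ at every non-initial step. By (F4),
$$\mathcal R\ge\eta\,\mathbb E|Y|/2=\Omega(\sqrt n).\tag{9}$$

**The hard instance.** Let $J=\lceil(8nq)^{1/p}\rceil$ and $\epsilon=\eta/(20J)$. Draw $\theta$ uniformly from $\{1/J,2/J,\dots,1\}^p$. Put
$$u=(1,\dots,1,0),\qquad e=e_{p+1},\qquad y_\theta=-\nu(1-\delta)P_\theta u.$$
The points $y_\theta$ are at distance at least $\eta/(8J)$ from each other and from the origin. So the closed balls of radius $\epsilon$ around them are disjoint and miss the origin.

Fix a smooth function $\varphi$ supported in the unit ball, with $\|\nabla^2\varphi\|\le1$ and $\nabla\varphi(0)=c_0e$ for some $c_0>0$. Let $h(x)=\frac12(\|x\|-D)_+^2$. By Lemma 4, $h$ and its gradient vanish at every point that a run of the family plays or queries.

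A *gadget* uses fresh uniform signs $s,s',\sigma$ and consists of four consecutive losses:

1. $h(x)-s\langle u,x\rangle$.
2. $h(x)+s'(1-\delta+\mu)\langle u,x\rangle$.
3. $\frac12\|x\|^2+\sigma\epsilon^2\varphi((x-y_\theta)/\epsilon)$ if $s=s'=1$, and zero otherwise.
4. $h(x)+\sigma\langle e,x\rangle$.

All four satisfy Assumption 1. The third is convex with zero value and gradient at the origin, so it is nonnegative.

Start a gadget at the beginning of each episode, and again every $W+4$ steps for as long as one fits in the episode. All other losses are zero. There are $m\ge n/(2W+8)$ gadgets.

**The cost of method $\theta$.** Suppose the method enters a gadget in the zero state. After one step, $x=v=sP_\theta u$. If $s=s'=1$, then after two steps $x=0$ and $v=-(1-\delta)P_\theta u$. In that case it pays zero at the third step and queries exactly $y_\theta$, so its next iterate has $\langle e,x\rangle=-\eta c_0\epsilon\sigma$. In the other cases this coordinate stays zero. Its cost in the gadget is thus
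$$ss'(1-\delta+\mu)\langle u,P_\theta u\rangle-\eta c_0\epsilon\,\mathbf 1\{s=s'=1\}.$$
Given $\theta$, these costs are independent and bounded, with mean $-\eta c_0\epsilon/4$.

Each gadget follows a reset or $W$ zero losses, so the actual entering state has norm at most $\kappa D/n$. By Lemma 4, this changes the total cost by at most $\kappa^2GD$. By Chebyshev's inequality, with probability at least $\frac78$ the method pays at most $-\eta c_0\epsilon m/4+O(\sqrt n)$.

**The cost of the player.** Define the *blank* instance by deleting the term containing $\varphi$. It does not depend on $\theta$. On it, the player's calls meet at most $nq$ of the $J^p\ge8nq$ balls. So with probability at least $\frac78$ they miss the ball around $y_\theta$. On that event the player acts identically on both instances. Its true cost is then at least $\mathcal L$, its total cost on losses of types 1, 2 and 4 in the blank instance.

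In the blank instance, each of these losses is $h(x)\pm\langle g,x\rangle$, where $\|g\|\le b$ and the sign is independent of the past. Let $\alpha=1/(2b^2\sqrt n)$. Since $\frac12\|x\|^2\le D^2+2h(x)$,
$$\mathbb E\big[e^{-\alpha f_t(x_t)}\mid\text{past}\big]\le\exp\big(\tfrac12\alpha^2b^2\|x_t\|^2-\alpha h(x_t)\big)\le\exp(\alpha^2b^2D^2).$$
Hence $\mathbb Ee^{-\alpha\mathcal L}\le\exp(D^2/(4b^2))$. By Markov's inequality, $\mathcal L\ge-O(\sqrt n)$ with probability at least $\frac78$.

**Conclusion.** All three events hold together with probability at least $\frac58$. Therefore
$$\mathcal R\ge\Omega\big(n(nq)^{-1/p}/\log n\big)-O(\sqrt n).$$
Adding a large enough multiple of (9) proves the theorem. ∎

## 7. Conclusion.

Against pseudo-gradient optimizers, smooth convex meta-optimization has the same optimal rate as the quadratic case. Against true-gradient optimizers the two cases differ. For quadratics, the obstacle to larger preconditioner classes is computational. For smooth losses it is the number of gradient evaluations, and a constant number per step gives the square-root rate for all $p$-parameter families exactly when $p\le2$.

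Two questions remain open. Theorem 6 uses lookahead, and we do not know whether families with $\nu=0$ admit a better exponent. We also do not know whether Theorem 3 can be achieved with time per step polylogarithmic in $NT$.

## Appendix A. Standard facts.

**(F1) Online gradient descent** [Zinkevich, 2003]. Let a closed convex subset of a Hilbert space contain 0 and lie in the ball of radius $r$. On at most $n$ linear losses with gradients of norm at most $g$, projected gradient descent from 0 with step size $r/(g\sqrt n)$ has regret at most $rg\sqrt n$.

**(F2) Hedge** [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Consider $J$ experts and at most $n$ rounds, with losses in an interval of length $\ell$. Exponential weights with rate $\ell^{-1}\sqrt{8\ln J/n}$ has regret at most $\ell\sqrt{(n/2)\ln J}$.

**(F3) Bernstein's maximal inequality** [Boucheron et al., 2013, Corollary 2.6 and Theorem 2.10]. Let each of $Y_1,\dots,Y_J$ be a sum of independent centered variables bounded above by $c$, and let each have variance at most $\tau^2$. Then
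$$\mathbb E\max\{0,Y_1,\dots,Y_J\}\le\tau\sqrt{2\ln(J+1)}+\tfrac c3\ln(J+1).$$

**(F4) Rademacher chaos.** If $Y=\sum_{k<t}c_{t,k}s_ts_k$ with independent uniform signs, then $\mathbb E|Y|\ge\frac19\big(\sum c_{t,k}^2\big)^{1/2}$. This follows from Bonami's inequality $\mathbb EY^4\le81(\mathbb EY^2)^2$ [O'Donnell, 2014, Chapter 9] and Hölder's inequality $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$.
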